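\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{theorem}{section}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\pr}[1]{\mathbb{P}\left[#1\right]}
\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}

\title{Contracting Any Graph at a Geometric Rate\\ with Linear Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Łącki, Mirrokni and Włodarczyk observed that on real-world inputs each phase of their connected components algorithm reduces the number of edges at least tenfold, so that its total communication is linear. We give a different randomized algorithm for which geometric decay and linear communication can be proved on every undirected unweighted graph.

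We work in the MPC model with $n^\delta$ space per machine. Given $T\le 2\log n$, the algorithm uses $\Oh(T+\log\log n)$ rounds and $\Oh(m+n)$ words of communication over all rounds together. It returns nested contractions $G_0,\dots,G_T$ such that each edge survives in $G_t$ with probability at most $2^{-t}$ and, with high probability, vertices merged in $G_t$ are within distance $2^t\polylog n$. On graphs of diameter $D$ this yields connected components, and a tree embedding of polylogarithmic expected stretch, in $\Oh(\log D+\log\log n)$ rounds with linear communication. For connected components we obtain the same time bound with linear work on a CRCW PRAM.

Under the one-cycle versus two-cycles conjecture, the round bound $\Oh(T+\log\log n)$ is optimal for $T\ge1$. In particular, no algorithm contracts a constant fraction of the edges of every graph in $o(\log\log n)$ rounds.
\end{abstract}

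\section{Introduction}

The cost of a graph computation in MapReduce depends on how many rounds it takes and how much data it shuffles. Both quantities can be studied in the Massively Parallel Computation (MPC) model. For connected components, a natural way to keep them small is to merge nearby vertices repeatedly, so that later rounds handle a smaller graph.

This is the approach of the LocalContraction algorithm of Łącki, Mirrokni and Włodarczyk~\cite{lmw}. For a graph with $n$ vertices and $m$ edges they prove a bound of $\Oh(m\log n)$ on its total communication. In their experiments, however, every phase divides the number of edges by at least 10. The total communication is then $\Oh(m)$, and they suggest that this decay is one cause of the algorithm's speed.

Later work has brought the number of rounds down to $\Oh(\log D+\log\log n)$, where $D$ is the largest diameter of a component~\cite{asswz,bdelm}. Two features of the experiments have remained without a theoretical counterpart:
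\begin{itemize}
\item The bounds for these algorithms charge $\Theta(m+n)$ words to every round. Linear total cost together with a sublogarithmic number of rounds has been obtained when all components have a large spectral gap~\cite{fls}.
\item Their progress is measured by vertex counts, budgets and lengths of paths. There is no guarantee that the edges disappear at a geometric rate.
\end{itemize}

In this paper we ask how quickly, and at what total cost, the edges of an arbitrary graph can be contracted. We answer both questions up to constant factors, assuming a standard conjecture for the lower bound on rounds.

\subsection{Our contributions}

All our algorithms are randomized and take an undirected unweighted graph as input. In MPC they use $\Oh(n^\delta)$ space per machine, for any fixed $\delta\in(0,1)$, and linear total space. The bounds on rounds and communication hold with high probability.

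Our main result (Theorem~\ref{thm:main}) is an algorithm that, given $T\le2\log n$, computes nested contractions $G_0,\dots,G_T$ in $\Oh(T+\log\log n)$ rounds with $\Oh(m+n)$ total communication. Each edge survives in $G_t$ with probability at most $2^{-t}$. More generally, a vertex set of diameter $d$ lies inside one node of $G_t$ except with probability $d\,2^{-t}$. With high probability the nodes of $G_t$ have diameter at most $2^t\polylog n$, measured in the input graph. Thus we obtain a hierarchy of low-diameter decompositions. Taking $T=\lceil\log(1/\varepsilon)\rceil$ gives a decomposition that cuts each edge with probability at most $\varepsilon\ge1/n$ in $\Oh(\log(1/\varepsilon)+\log\log n)$ rounds, whatever the diameter of the graph.

As a consequence, connected components can be found in $\Oh(\log D+\log\log n)$ rounds with $\Oh(m+n)$ total communication, without knowing $D$. Within the same bounds we sample a tree embedding of polylogarithmic expected stretch (Theorem~\ref{thm:cc}). One of our subroutines also gives connected components in $\Oh(\log D+\log\log n)$ time and $\Oh(m+n)$ work on an ARBITRARY CRCW PRAM (Theorem~\ref{thm:pram}). This replaces the spectral gap by the diameter in the theorem of Farhadi, Liu and Shi~\cite{fls}.

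Finally, we show that both terms of $\Oh(T+\log\log n)$ are necessary under the one-cycle versus two-cycles conjecture (Theorem~\ref{thm:lb}). Even contracting $1\%$ of the edges in expectation is impossible in $o(\log\log n)$ rounds. This holds for arbitrary algorithms in our model, with no restriction on the diameters of the nodes.

Some qualifications are in order. We prove nothing new about the convergence of LocalContraction itself. As in that algorithm, our nodes need not induce connected subgraphs. The exponent hidden in $\polylog n$ is a large absolute constant, and we have not run experiments. We count surviving edges with multiplicity. The upper bound therefore also holds after parallel edges are removed, whereas the lower bound concerns only the count with multiplicity.

\subsection{Related work}

Andoni et al.~\cite{asswz} found connected components in $\Oh(\log D\cdot\log\log n)$ MPC rounds. Behnezhad et al.~\cite{bdelm} improved this to $\Oh(\log D+\log\log_{m/n}n)$, and their result was carried over to the PRAM~\cite{ltz} and derandomized~\cite{cc}. In each case the total cost is bounded by $m+n$ times the number of rounds. We remove this factor, although our additive term does not improve with the density. Assadi, Sun and Weinstein~\cite{asw} obtained $\Oh(\log(1/\lambda)+\log\log n)$ rounds for components of known spectral gap $\lambda$, and Farhadi, Liu and Shi~\cite{fls} achieved this time with linear work. Since $D=\Oh(\lambda^{-1}\log n)$, our bound is never worse. It is exponentially better on, for example, two expanders joined by an edge.

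The decomposition of Miller, Peng and Xu~\cite{mpx} cuts an edge with probability $\varepsilon$ and has the optimal diameter $\Oh(\varepsilon^{-1}\log n)$, but runs a breadth-first search to that depth. Probabilistic tree embeddings are built from hierarchies of such decompositions~\cite{bartal}. The closest work to ours is by Andoni, Stein and Zhong~\cite{asz}, who introduced \emph{low hop emulators} and used them to compute both objects in polylogarithmic depth and $m\polylog n$ work. As tools for shortest paths in MPC, Dory and Matar~\cite{dm} build hopsets for short distances in $(\log\log n)^{\Oh(1)}$ rounds with a polynomial overhead in total space, and Chang and Quek~\cite{cq} build an emulator of hop bound $\Oh(\log\log n)$ in $\Oh(\log^2\log n)$ rounds and $\widetilde\Oh(m+n^{1+\gamma})$ total space.

We rely on several known ideas. The emulator, its analysis (Lemmas~\ref{lem:level} and~\ref{lem:hops}) and its combination with the random shifts of~\cite{mpx} are due to~\cite{asz}; we reprove what we need. Our addition is to build all its levels simultaneously, one distance scale apart. This turns a product of two logarithms into a sum, as~\cite{bdelm} did for connectivity by other means. Our vertex reduction follows the dense--sparse scheme of Gazit~\cite{gazit} and~\cite{fls}. Our edge reduction applies a spanner construction in the style of Biswas et al.~\cite{bdgmn} to a sample, and then filters the other edges in the manner of Karger, Klein and Tarjan~\cite{kkt}.

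Conditional $\Omega(\log D)$ lower bounds for connectivity appear in~\cite{bdelm,cc}, and our proof shares their plan of speeding up an algorithm for cycles. Conditional $\Omega(\log\log n)$ bounds for local problems were given in~\cite{gku} for component-stable algorithms, an assumption that we do not need. The eigenvalue estimate in Section~\ref{sec:lb} is of the kind used for high-dimensional tori by Alon and Klartag~\cite{ak}.

\subsection{Organization of the paper}

Section~\ref{sec:prelim} fixes the notation and the model, and Section~\ref{sec:algos} describes the algorithms. In Section~\ref{sec:main} we prove geometric decay with a polylogarithmic overhead in communication, and in Section~\ref{sec:linear} we remove the overhead. Section~\ref{sec:pram} treats the PRAM and Section~\ref{sec:lb} contains the lower bound.

\section{Preliminaries}\label{sec:prelim}

The input $G$ is a simple undirected unweighted graph with $n$ vertices and $m$ edges, where $n$ is sufficiently large. We write $\log$ for $\log_2$. \emph{With high probability} (w.h.p.) means with probability $1-\Oh(n^{-c})$ for a constant $c$ of our choice. The \emph{diameter} of a vertex set is the largest distance in $G$ between two of its elements.

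A \emph{contraction} of $G$ is a partition of $V(G)$ into \emph{nodes}, each contained in one connected component. We view it as a multigraph on the nodes. An edge \emph{survives} if its endpoints lie in different nodes, and is a \emph{loop} otherwise. A vertex set is \emph{split} if it meets at least two nodes. A node is \emph{isolated} if no surviving edge touches it, in which case it is a whole component. Passing to a contraction does not increase distances.

\subsection{Massively Parallel Computation Model}

Fix $\delta\in(0,1)$. Each machine stores $\Oh(n^\delta)$ words of $\Oh(\log n)$ bits, and the total space is $\Oh(m+n)$. In a round, each machine computes locally and then sends and receives $\Oh(n^\delta)$ words. The \emph{communication} of an algorithm is the number of words sent, summed over all machines and all rounds.

Sorting and prefix sums on $x\ge n^\delta$ words take $\Oh(1)$ rounds and $\Oh(x)$ space and communication~\cite{gsz}. Hence so do table lookups, removal of duplicates, and selection of the smallest items with each key. A join has the same cost when $x$ also bounds its output. All bounds $x$ that we use are at least $n/\polylog n$. If a size bound that holds w.h.p.\ is violated, our algorithms stop and return the partition into singletons. We ignore the rounding of probabilities to $\Oh(\log n)$ bits.

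The \emph{cycle conjecture} (see~\cite{lmw,bdelm}) states that for no $\delta\in(0,1)$ does an algorithm in this model distinguish w.h.p.\ between one $n$-cycle and two $(n/2)$-cycles in $o(\log n)$ rounds.

\section{Our algorithms}\label{sec:algos}

The main algorithm runs ShrinkVertices, SparsifyEdges and ShiftContraction, in this order. The first two make the graph smaller by a polylogarithmic factor, which pays for the third. Throughout we use the parameters
\[
N=\lceil n/\log^{18}n\rceil,\qquad b_\ell=2^{(4/3)^\ell},\qquad k_\ell=\lceil c\,b_\ell\ln n\rceil,
\]
where $c$ is a large constant. Let $L=\Oh(\log\log n)$ be the least integer with $b_L^3\ge N$.

We use one phase of LocalContraction~\cite{lmw} as a subroutine. A \emph{phase on an edge set $F$} acts on the graph formed by the surviving edges of $F$. Every node of this graph draws an independent uniform hash and takes as its label the node of smallest hash within distance 2. Nodes with equal labels are merged. This needs $\Oh(1)$ rounds and communication linear in $|F|$.

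\paragraph{Filter$(q)$}
Draw independent samples $S_0,\dots,S_{q-1}$ of the given edges, where $S_i$ contains each edge independently with probability $0.9^i$. Initially all non-isolated nodes are \emph{active}. An edge is \emph{live} if it joins two distinct active nodes. For $i=0,\dots,q-1$, first deactivate every active node that has no live edge in $S_i$, and then run a phase on the live edges of $S_i$. The nodes formed by the phase are active. Finally, return the \emph{residual} edges, that is, the surviving edges with an inactive endpoint.

\paragraph{ShrinkVertices}
Let $q=\lceil\log_{5/4}(5\log\log n)\rceil$ and $q'=\lceil\log_{5/4}(2\log^{18}n)\rceil$. The first stage starts with $F_0=E(G)$. For $j=1,\dots,q$ it runs a phase on $F_{j-1}$, then runs Filter$(q)$ on the graph formed by $F_{j-1}$, and lets $F_j$ be the residual edges. The second stage runs Filter$(q')$ on the whole contracted graph, followed by $q'$ phases on the residual edges. Isolated nodes are then set aside. We call the remaining graph $G'$ and refer to its nodes as vertices.

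\paragraph{SparsifyEdges}
Let $S$ contain each edge of $G'$ independently with probability $p=1/\log^8n$. We build \emph{clusters} of levels $0,\dots,L$, starting with singletons at level 0. Each cluster of level $\ell<L$ is marked independently with probability $1/b_\ell$; at level $L$ none is marked. An unmarked cluster that has an edge of $S$ to a marked cluster joins one such cluster. The other unmarked clusters \emph{die}. The enlarged marked clusters form level $\ell+1$. We \emph{record} each pair of level-$\ell$ clusters that are joined by an edge of $S$ and of which at least one dies.

To test an edge $uv$ of $G'$, take the first level at which the cluster of $u$ or that of $v$ dies. The edge \emph{passes} if the clusters of $u$ and $v$ at this level are equal or form a recorded pair. The output graph $H$ consists of $S$ and the edges that do not pass.

\paragraph{ShiftContraction$(T)$}
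We first define weighted multigraphs $H_0,\dots,H_L$ on vertex sets $V_0\supseteq\dots\supseteq V_L$. The graph $H_0$ is $H$ with unit lengths, and $V_{\ell+1}$ contains each vertex of $V_\ell$ independently with probability $1/b_\ell$. Let $d_\ell$ be the distance in $H_\ell$. Each $u\in V_\ell$ orders its component of $H_\ell$ by distance from $u$, breaking ties by identifier. Let $K_\ell(u)$ consist of the first $k_\ell$ vertices in this order, or all of them if there are fewer. For $\ell<L$, let $\pi(u)$ be the first vertex of $V_{\ell+1}$ in this order, if there is one, and put $r(u)=d_\ell(u,\pi(u))$. The level of $\pi$ and $r$ will be clear from the context.

Call $(u,v,w)$ a \emph{link} of level $\ell$ if $uv$ is an edge of $H_\ell$ of length $w$, or if $v\in K_\ell(u)$ and $w=d_\ell(u,v)$. For each link with $\pi(u),\pi(v)$ defined and distinct, $H_{\ell+1}$ has an edge $\pi(u)\pi(v)$ of length $r(u)+w+r(v)$. All lengths are positive integers, and every link with $\pi(u),\pi(v)$ defined satisfies
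\begin{equation}\label{eq:link}
d_{\ell+1}(\pi(u),\pi(v))\le r(u)+w+r(v).
\end{equation}

The \emph{emulator} $H^*$ has a vertex $(u,\ell)$ for every $u\in V_\ell$, and two kinds of undirected edges:
\begin{itemize}
\item a \emph{horizontal} edge from $(u,\ell)$ to $(v,\ell)$ of length $16^{-\ell}d_\ell(u,v)$, for every $v\in K_\ell(u)\setminus\{u\}$;
\item a \emph{vertical} edge from $(u,\ell)$ to $(\pi(u),\ell+1)$ of length $16^{-\ell-1}r(u)$, if $\pi(u)$ is defined.
\end{itemize}
The \emph{span} of these edges is $d_\ell(u,v)$ and $r(u)$, respectively. We write $d^*$ for the distance in $H^*$ and identify $u\in V(H)$ with $(u,0)$.

For each $j=0,\dots,T$, every $v\in V(H)$ draws an independent integer \emph{shift} $\xi_{j,v}\ge0$ with $\pr{\xi_{j,v}\ge i}=(1-2^{-j-3})^i$. The \emph{$j$-th center} of $u$ is the vertex $v$ maximizing $\xi_{j,v}-d^*(u,v)$, with ties broken by identifier. The output consists of partitions $P_0,\dots,P_T$ of $V(H)$. Two vertices share a class of $P_t$ if their $j$-th centers agree for all $j$ with $t\le j\le T$. Thus $P_t$ refines $P_{t+1}$. The implementation will construct only the edges of $H^*$ that have small span.

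\section{Main properties of ShiftContraction}\label{sec:main}

In this section $H$ is any graph with at most $N$ vertices and $M$ edges. We begin with the sizes of the levels.

\begin{lemma}\label{lem:sizes}
With high probability:
\begin{enumerate}
\item $|V_L|=\Oh(\log n)$, $\sum_{\ell<L}|V_\ell|k_\ell=\Oh(N\log n)$, and $|V_\ell|k_\ell^3=\Oh(N\log^4n)$ for every $\ell<L$;
\item for every $\ell$ and $u\in V_\ell$, either $K_\ell(u)$ is the whole component of $u$ in $H_\ell$, or $\ell<L$ and $K_\ell(u)$ meets $V_{\ell+1}$.
\end{enumerate}
\end{lemma}
\begin{proof}
A vertex belongs to $V_\ell$ with probability $\prod_{j<\ell}b_j^{-1}=8/b_\ell^3$. By the Chernoff bound, $|V_\ell|=\Oh(N/b_\ell^3+\log n)$ w.h.p. The first claim follows, since $b_L^3\ge N$, $b_\ell^3<N$ for $\ell<L$, and $\sum_\ell b_\ell^{-2}=\Oh(1)$.

The graph $H_\ell$ is determined by $V_0,\dots,V_\ell$. A list with $k_\ell$ entries therefore misses $V_{\ell+1}$ with probability $(1-1/b_\ell)^{k_\ell}\le n^{-c}$, and a shorter list is a whole component. At the last level $|V_L|<k_L$.
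\end{proof}

In the next three lemmas we assume these properties. In particular, $\pi(u)\in K_\ell(u)$ whenever $\pi(u)$ is defined.

\begin{lemma}\label{lem:level}
Let $x,y$ lie in one component of $H_\ell$, with $y\notin K_\ell(x)$. Then $\ell<L$, the vertices $\pi(x),\pi(y)$ are defined, and
\[
r(x)+d_{\ell+1}(\pi(x),\pi(y))+r(y)\le15\,d_\ell(x,y).
\]
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:sizes}, $\ell<L$ and the component meets $V_{\ell+1}$, so $\pi$ is defined on all of it. For vertices $u,v$ of the component we have $r(v)\le r(u)+d_\ell(u,v)$, and $v\notin K_\ell(u)$ implies $r(u)\le d_\ell(u,v)$.

Follow a shortest path from $u_0=x$ to $y$. As long as possible, let $u_{j+1}$ be the first vertex after $u_j$ that is outside $K_\ell(u_j)$. Its predecessor $a$ lies in $K_\ell(u_j)$. With $w=d_\ell(u_j,u_{j+1})$ we have $r(u_j)\le w$, and so $r(a),r(u_{j+1})\le2w$. Two applications of~\eqref{eq:link} give
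\[
d_{\ell+1}(\pi(u_j),\pi(u_{j+1}))\le r(u_j)+2r(a)+r(u_{j+1})+w\le8w.
\]
The last vertex $u$ chosen in this way has $y\in K_\ell(u)$. Hence $d_{\ell+1}(\pi(u),\pi(y))\le r(u)+d_\ell(u,y)+r(y)\le2d_\ell(u,y)+2r(y)$. Summing along the path, $d_{\ell+1}(\pi(x),\pi(y))\le8d_\ell(x,y)+2r(y)$. To finish, use $r(x)\le d_\ell(x,y)$ and $r(y)\le2d_\ell(x,y)$.
\end{proof}

The next lemma shows that exact distances in $H^*$ are attained by paths with few edges. Exactness matters, because the analysis of the shifts needs the triangle inequality.

\begin{lemma}\label{lem:hops}
For all $u,v\in V(H)$ we have $16^{-L}\dist_H(u,v)\le d^*(u,v)\le\dist_H(u,v)$. If $d^*(u,v)$ is finite, it is attained by a path with at most $4L+1$ edges.
\end{lemma}
\begin{proof}
By induction on $\ell$, distances in $H_\ell$ are at least distances in $H$. Every edge of $H^*$ has length at least $16^{-L}$ times its span, which gives the first inequality.

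We claim that for $x,y$ in one component of $H_\ell$,
\begin{equation}\label{eq:strict}
d^*\big((x,\ell),(y,\ell)\big)\le16^{-\ell}d_\ell(x,y),\quad\text{with strict inequality if }y\notin K_\ell(x).
\end{equation}
We use downward induction on $\ell$. If $y\in K_\ell(x)$, which always holds for $\ell=L$, then $x=y$ or a horizontal edge suffices. Otherwise we use the vertical edges at $x$ and $y$ and the induction hypothesis. By Lemma~\ref{lem:level} the distance is at most $15\cdot16^{-\ell-1}d_\ell(x,y)$. This proves~\eqref{eq:strict}, and the case $\ell=0$ is the second inequality.

Now take a shortest path from $u$ to $v$ in $H^*$ with the fewest edges; it is simple. Suppose two consecutive horizontal edges lead from $(x,\ell)$ to $(y,\ell)$. Their total length is at least $16^{-\ell}d_\ell(x,y)$, so~\eqref{eq:strict} forces $y\in K_\ell(x)$. Then one edge can replace both, a contradiction.

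Suppose next that a downward edge is followed by an upward edge, with no vertical edge between them. They are not consecutive, since each vertex has at most one upward edge. So they enclose exactly one horizontal edge, say from $(x,\ell)$ to $(y,\ell)$. The three edges have length
\[
16^{-\ell-1}\big(r(x)+16\,d_\ell(x,y)+r(y)\big)>16^{-\ell-1}d_{\ell+1}(\pi(x),\pi(y))
\]
by~\eqref{eq:link}. By~\eqref{eq:strict} the path is then not shortest. Hence all upward edges precede all downward edges. There are at most $2L$ vertical edges and at most $2L+1$ horizontal ones.
\end{proof}

Building the levels one after another, up to span $X$, would take $\Oh(L\log X)$ rounds. We avoid this because the short edges of $H_{\ell+1}$ depend only on short distances in $H_\ell$.

\begin{lemma}\label{lem:pipeline}
For $2\le X\le n^{\Oh(1)}$, all edges of $H^*$ of span at most $X$ can be computed in $\Oh(L+\log X)$ rounds with $\Oh((M+N)\log^6n)$ space and communication.
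\end{lemma}
\begin{proof}
Let $K_\ell(u,x)$ be the list of vertices of $K_\ell(u)$ at distance at most $x$ from $u$, stored with their distances. Note that $K_\ell(u,\frac12)=\{u\}$. For $0\le\ell\le L$ and $0\le i\le\lceil\log X\rceil$ we define \emph{task} $(\ell,i)$. Put $x=2^{i-1}$. The task receives all lists $K_\ell(\cdot,x)$ and all edges of $H_\ell$ of length at most $2x$. It returns all lists $K_\ell(\cdot,2x)$ and, if $\ell<L$, all edges of $H_{\ell+1}$ of length at most $2x$.

We need a standard property of nearest-neighbor lists:
\begin{quote}
$(*)$ If $v\in K_\ell(u)$ and $z$ lies on a shortest path from $u$ to $v$, then $z\in K_\ell(u)$ and $v\in K_\ell(z)$.
\end{quote}
Indeed, $z$ equals $v$ or is strictly closer to $u$. Moreover, by the triangle inequality, every vertex that precedes $v$ in the order of $z$ also precedes $v$ in the order of $u$.

The task keeps only the shortest among parallel edges. For each vertex $a$ it forms a list $E(a)$ of the $k_\ell$ shortest received edges at $a$, breaking ties by the identifier of the other endpoint, and adds a dummy edge $aa$ of length 0. For all $a\in K_\ell(u,x)$, all edges $aa'\in E(a)$ and all $v\in K_\ell(a',x)$, it proposes $v$ to $u$ with the estimate $d_\ell(u,a)+w+d_\ell(a',v)$, where $w$ is the length of $aa'$. Vertex $u$ keeps the best estimate for each $v$, discards estimates above $2x$, and retains the first $k_\ell$ vertices by estimate and identifier.

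No estimate is below the true distance. We check that every $v\in K_\ell(u,2x)$ receives its true distance. If $d_\ell(u,v)\le x$, take $a=a'=u$. Otherwise, on a shortest path from $u$ to $v$, let $a$ be the last vertex within distance $x$ of $u$ and let $a'$ be its successor. Then $d_\ell(a',v)<x$. By $(*)$ we have $a\in K_\ell(u,x)$, $v\in K_\ell(a',x)$ and $v\in K_\ell(a)$, and hence also $a'\in K_\ell(a)$. The edge $aa'$ has length $d_\ell(a,a')\le2x$. Every edge ranked before it at $a$ leads to a vertex that precedes $a'$ in the order of $a$, so $aa'\in E(a)$, as required. If a vertex outside $K_\ell(u,2x)$ gets an estimate of at most $2x$, then $K_\ell(u,2x)$ has $k_\ell$ entries and they all rank before it. Thus $u$ retains exactly $K_\ell(u,2x)$.

These lists reveal $\pi(u)$ and $r(u)$ whenever $r(u)\le2x$. An edge of $H_{\ell+1}$ of length at most $2x$ comes from a link $(u,v,w)$ with $r(u),w,r(v)\le2x$. So the task can produce all such edges.

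By Lemma~\ref{lem:sizes}, each $H_\ell$ has $M+\Oh(N\log n)$ edges and a task makes $\Oh(N\log^4n)$ proposals. (At level $L$ all lists have $\Oh(\log n)$ entries.) A task therefore takes $\Oh(1)$ rounds and $\Oh((M+N)\log^4n)$ words, and there are $\Oh(\log^2n)$ tasks. Task $(\ell,i)$ depends only on tasks $(\ell,i-1)$ and $(\ell-1,i)$. We run all tasks with the same value of $\ell+i$ in parallel, and finish after $L+\lceil\log X\rceil+1$ such steps. The final lists determine the required edges.
\end{proof}

\begin{theorem}\label{thm:shift}
For $T\le3\log n$, ShiftContraction$(T)$ can be implemented in $\Oh(T+\log\log n)$ rounds with $\Oh((M+N)\log^6n)$ space and communication, w.h.p. A set of diameter at most $d$ in $H$ is split by $P_t$ with probability at most $d\,2^{-t-1}+\Oh(n^{-3})$. With high probability, every class of every $P_t$ has diameter at most $2^t\polylog n$ in $H$.
\end{theorem}
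\begin{proof}
Condition on levels satisfying Lemma~\ref{lem:sizes}; the shifts are independent of them. With high probability, all shifts satisfy $\xi_{j,v}\le\rho_j:=\lceil c\,2^{j+3}\ln n\rceil$. If $v$ is the $j$-th center of $u$, then $\xi_{j,v}-d^*(u,v)\ge\xi_{j,u}\ge0$, and so $d^*(u,v)\le\rho_j$. By Lemma~\ref{lem:hops}, a class of $P_t$ has diameter at most $2\cdot16^L\rho_t=2^t\polylog n$.

For the same reason, $u$ is joined to each of its centers by a shortest path with at most $4L+1$ edges, all of span at most $X=16^L\rho_T$. We compute the edges of span at most $X$ by Lemma~\ref{lem:pipeline}, noting that $\log X=\Oh(T+\log\log n)$. Then, for all $j$ in parallel, we run $4L+1$ Bellman--Ford steps on these edges. Each $v\in V(H)$ starts with the pair $(\xi_{j,v},v)$, crossing an edge subtracts its length from the first entry, and every vertex keeps the best pair it has seen. The true center reaches $u$ with its exact value, and no other vertex is overvalued. So all centers are found. The emulator has $\Oh(N\log n)$ edges, and hence this step and the sorting of the tuples of centers fit within the stated bounds.

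It remains to bound the probability of splitting a set $U$ whose diameter in $H$ is an integer $d$. Fix $j$ and $u\in U$, and let $v$ lie in the component of $u$. Conditionally on all other shifts, there is an integer $\theta\ge0$ such that $v$ is the $j$-th center of $u$ exactly when $\xi_{j,v}\ge\theta$. Replacing $u$ by another vertex of $U$ changes every distance $d^*(u,\cdot)$ by at most $d$. So if $\xi_{j,v}\ge\theta+2d$, then $v$ is the $j$-th center of all of $U$. We have
\[
\pr{\xi_{j,v}\ge\theta+2d}=(1-2^{-j-3})^{2d}\,\pr{\xi_{j,v}\ge\theta}.
\]
Averaging over the other shifts and summing over $v$, the $j$-th centers agree on $U$ with probability at least $(1-2^{-j-3})^{2d}\ge1-d\,2^{-j-2}$. A union bound over $j\ge t$ gives $d\,2^{-t-1}$. The term $\Oh(n^{-3})$ covers the failure of the high probability events.
\end{proof}

\section{$\Oh(m+n)$ communication in all graphs}\label{sec:linear}

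We now show that the first two procedures have linear cost. The starting point is a concentrated version of the bound of~\cite{lmw} on one phase.

\begin{lemma}\label{lem:phase}
A phase on a graph with at most $x$ non-isolated nodes, where $x\ge\sqrt n$, merges them into at most $0.8x$ nodes w.h.p.
\end{lemma}
\begin{proof}
A minimal edge cover partitions the non-isolated nodes into stars with at least two nodes each. Divide every star into groups of size 2 or 3. Nodes in one group are within distance 2. Call a node \emph{low} if its hash is in the lower half of the range. If a group contains a low node, all its members receive low labels. The number of labels is therefore at most the number of low nodes plus the number of nodes in groups without a low node. This is a sum of independent contributions of the groups, each in $[0,3]$, and its expectation is at most $x/2+x/4$. Hoeffding's inequality gives the claim.
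\end{proof}

\begin{lemma}\label{lem:filter}
Let $q=\Oh(\log\log n)$ and $x\ge n/\polylog n$. Run Filter$(q)$ on a graph with $y$ edges and at most $x$ non-isolated nodes. With high probability it leaves at most $0.8^qx$ active nodes and at most $18x$ residual edges, and uses $\Oh(q)$ rounds and $\Oh(x+y)$ communication.
\end{lemma}
\begin{proof}
Every node that stays active in step $i$ takes part in the phase. By Lemma~\ref{lem:phase}, step $i$ starts with at most $x_i=0.8^ix$ active nodes. The state at this moment is independent of $S_i$. If a set of active nodes touches more than $2x_i/0.9^i$ live edges, then $S_i$ misses all these edges with probability at most $e^{-2x_i}$. There are at most $2^{x_i}$ such sets. Hence w.h.p.\ the nodes deactivated in step $i$ touch at most $2x(8/9)^i$ live edges. A residual edge was live until its first endpoint was deactivated, so there are at most $\sum_i2x(8/9)^i\le18x$ residual edges.

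During the steps we update only the endpoints of samples that have not been used yet. The sample $S_i$ has $\Oh(0.9^iy+\log n)$ edges w.h.p.\ and is handled in $i+1$ steps, for a total cost of $\Oh(x+y)$. Step $i$ stores its merges as a map on at most $x_i$ nodes. We compose these maps from last to first at cost $\Oh(\sum_ix_i)=\Oh(x)$, and then relabel all $y$ edges once.
\end{proof}

\begin{lemma}\label{lem:shrink}
With high probability ShrinkVertices uses $\Oh(\log\log n)$ rounds and $\Oh(m+n)$ communication, and leaves at most $N$ non-isolated nodes. All its nodes have diameter at most $\polylog n$.
\end{lemma}
\begin{proof}
Consider the first stage. By Lemma~\ref{lem:phase} and induction, the $j$-th call to Filter receives a graph with at most $0.8^jn$ non-isolated nodes. By Lemma~\ref{lem:filter}, $|F_j|\le18\cdot0.8^jn$, and the call leaves a set $A_j$ of at most $0.8^{j+q}n$ active nodes. An edge of $F_{j-1}\setminus F_j$ is a loop or has both endpoints in $A_j$. So after the stage every non-isolated node contains a node of some $A_j$ or touches $F_q$. The number of such nodes is at most
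\[
\sum_{j\ge1}0.8^{j+q}n+0.8^qn=5\cdot0.8^qn\le n':=n/\log\log n.
\]
The first iteration costs $\Oh(m+n)$, and iteration $j>1$ costs $\Oh(0.8^jn)$. A node that does not touch $F_j$ stays unchanged for the rest of the stage. We can thus compose the maps of the iterations from last to first at cost $\Oh(n)$, and relabel $E(G)$ once.

In the second stage, Filter costs $\Oh(m+n)$ and leaves at most $0.8^{q'}n'$ active nodes and $18n'$ residual edges. The $q'$ phases cost $\Oh(q'n')=\Oh(n)$. After them, at most $0.8^{q'}n'$ nodes touch a surviving residual edge. Every other non-isolated node contains an active node. In total there are at most $2\cdot0.8^{q'}n'\le N$ non-isolated nodes.

Altogether there are $q(q+1)+2q'=\Oh(\log\log n)$ phases. Nodes merged in a phase are within distance 4 in the current graph. So if the nodes have diameter at most $\Lambda$ before a phase, they have diameter at most $5\Lambda+4$ after it. The final diameters are at most $5^{\Oh(\log\log n)}$.
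\end{proof}

SparsifyEdges does its $\Oh(\log\log n)$ rounds of clustering on a small sample. The test that it produces has a short description, and this forces it to be accurate on the unsampled edges too.

\begin{lemma}\label{lem:sparsify}
Let $G'$ have at most $N$ vertices and at most $m$ edges. The endpoints of each edge of $G'$ are within distance $2\cdot3^L=\polylog n$ in $H$. With high probability $H$ has $\Oh((m+n)/\log^8n)$ edges, and SparsifyEdges uses $\Oh(\log\log n)$ rounds and $\Oh(m+n)$ communication.
\end{lemma}
\begin{proof}
By induction, two vertices in a cluster of level $\ell$ are joined by a path of at most $3^\ell-1$ edges of $S$. The endpoints of a passing edge are therefore within distance $2\cdot3^L$ in $S$. All other edges belong to $H$.

The number of clusters of level $\ell$ has the same distribution as $|V_\ell|$, so it obeys the bounds of Lemma~\ref{lem:sizes}. For $\ell<L$, a cluster with edges of $S$ to at least $k_\ell$ other clusters of its level dies with probability at most $n^{-c}$. Hence w.h.p.\ there are $\Oh(N\log n)$ recorded pairs, including $\Oh(\log^2n)$ at level $L$. The test is determined by these pairs and by the cluster of each vertex at each level. It can thus be encoded by $B$ bits, for a fixed $B=\Theta(N\log^2n)$.

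Consider the at most $2^B$ tests with such an encoding; this family does not depend on $S$. If a fixed test rejects more than $2B/p$ edges of $G'$, then it accepts all of $S$ with probability at most $e^{-2B}$. By the union bound, w.h.p.\ every test in the family that accepts all of $S$ rejects at most $2B/p=\Oh(n/\log^8n)$ edges. Our test accepts all of $S$ by construction. Since $|S|=\Oh(pm+\log n)$ w.h.p., the size bound follows.

Each level takes $\Oh(1)$ rounds on $\Oh(|S|+N)$ words. For every vertex we store its cluster at each level and the level at which its cluster dies. Testing an edge then takes $\Oh(1)$ lookups.
\end{proof}

\begin{theorem}\label{thm:main}
Fix $\delta\in(0,1)$. There is a randomized MPC algorithm that, given an undirected unweighted graph $G$ and an integer $0\le T\le2\log n$, computes contractions $G_0,\dots,G_T$ of $G$, each coarser than or equal to the previous one, with the following properties.
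\begin{enumerate}
\item Every vertex set of diameter at most $d$ is split in $G_t$ with probability at most $d\,2^{-t}$. In particular, every edge survives in $G_t$ with probability at most $2^{-t}$.
\item With high probability, every node of every $G_t$ has diameter at most $2^t\polylog n$.
\item With high probability, the algorithm uses $\Oh(T+\log\log n)$ rounds and $\Oh(m+n)$ communication.
\end{enumerate}
\end{theorem}
\begin{proof}
Compute $G'$ and $H$, put $a=\lceil\log(2\cdot3^L)\rceil=\Oh(\log\log n)$, and run ShiftContraction$(T+a)$ on $H$. The nodes of $G_t$ are the classes of $P_{t+a}$, viewed as subsets of $V(G)$, together with the isolated nodes that were set aside. The output is the map from $V(G)$ to the nodes of ShrinkVertices and $T+1$ labels for each vertex of $H$, which is $\Oh(n)$ words.

By Lemmas~\ref{lem:shrink} and~\ref{lem:sparsify} and Theorem~\ref{thm:shift}, the first two procedures cost $\Oh(m+n)$ and the third costs $\Oh((m+n)/\log^2n)$. They also give the bound on rounds.

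A set of diameter at most $d$ in $G$, where $d\ge1$, either lies in an isolated node or maps to a set of diameter at most $2^ad$ in $H$. It is split with probability at most $d\,2^{-t-1}+\Oh(n^{-3})\le d\,2^{-t}$. Finally, let $\Lambda=\polylog n$ bound the diameters in Lemma~\ref{lem:shrink}. As $H$ is a subgraph of $G'$, vertices whose nodes are at distance $x$ in $H$ are at distance at most $(x+1)(\Lambda+1)$ in $G$. This gives the second property.
\end{proof}

\begin{theorem}\label{thm:cc}
Let $G$ be an undirected unweighted graph whose components have diameter at most $D$, where $D\ge2$ is not known to the algorithm. With high probability, $\Oh(\log D+\log\log n)$ rounds and $\Oh(m+n)$ communication suffice to
\begin{enumerate}
\item find the connected components of $G$, and
\item sample a tree metric $\tau$ on each component, such that $\tau\ge\dist_G$ w.h.p.\ and $\mathbb E[\tau(u,v)]\le\dist_G(u,v)\cdot\polylog n$ for all $u,v$ in the component.
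\end{enumerate}
\end{theorem}
\begin{proof}
Compute $H$ once. Its components correspond to those of $G'$ and have diameter at most $D'=\min(n,2\cdot3^LD)$. Start with $T=\lceil\log\log n\rceil$ and run $\Theta(\log n)$ independent copies of ShiftContraction$(T)$ in parallel. A class of $P_T$ always lies within a component, so it is a component if no edge of $H$ leaves it. Stop if every vertex lies in such a class in some copy. Otherwise double $T$ and repeat.

Once $2^T\ge D'$, each copy finds a given component with probability at least $1/3$, by Theorem~\ref{thm:shift}. So w.h.p.\ we stop with $T=\Oh(\log D+\log\log n)$ and $T\le2\log n$. The numbers of rounds form a geometric series. There are $\Oh(\log n\log\log n)$ runs in total, each costing $\Oh((m+n)/\log^2n)$. This proves the first claim.

For the second claim, run the algorithm of Theorem~\ref{thm:main} afresh with the final value of $T$. Fix $\Lambda=\polylog n$ such that w.h.p.\ the nodes of $G_t$ have diameter at most $\Lambda2^t$ and the components have diameter at most $\Lambda2^T$. The latter is possible because each component was an isolated node or a class of some $P_T$. For distinct $u,v$ in one component, let $t(u,v)$ be the least $t$ for which they share a node of $G_t$, or $T+1$ if there is none. Then $\tau(u,v)=\Lambda2^{t(u,v)}$ is an ultrametric, hence a tree metric, and it dominates $\dist_G$ w.h.p. Moreover,
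\[
\mathbb E[\tau(u,v)]=\Lambda\Big(1+\sum_{t=0}^T2^t\,\pr{t(u,v)>t}\Big)\le\Lambda(T+2)\dist_G(u,v).\qedhere
\]
\end{proof}

\section{Linear work in the PRAM model}\label{sec:pram}

In this section we use the ARBITRARY CRCW PRAM and three published results about it.
\begin{enumerate}
\item[(a)] A contraction with at most $n/\log^{20}n$ non-isolated nodes can be computed w.h.p.\ in $\Oh(\log\log n)$ time and $\Oh(m+n)$ work (Stage~1 of~\cite{fls}).
\item[(b)] For $n^{\Omega(1)}\le x\le n^{\Oh(1)}$, the following take $\Oh(\log^*n)$ time and $\Oh(x)$ work w.h.p.: building a hash table with constant lookup time for $x$ keys, and moving the at most $y$ marked items of an array of length $x$ into an array of length $\Oh(y)$, where $n^{\Omega(1)}\le y\le x$~\cite{gmv}.
\item[(c)] There is a connected components algorithm with $\Oh(m+n)$ processors that runs in $\Oh(\log D+\log\log n)$ time with probability $1-o(1)$ (\cite{ltz}; see also~\cite[Theorem~2]{fls}).
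\end{enumerate}

\begin{theorem}\label{thm:pram}
Let $G$ be an undirected graph whose components have diameter at most $D$, where $D\ge2$. Its connected components can be computed on an ARBITRARY CRCW PRAM in $\Oh(\log D+\log\log n)$ time and $\Oh(m+n)$ work, w.h.p.
\end{theorem}
\begin{proof}
Obtain $G'$ from (a); it has at most $N$ vertices. Sample $S$, and compact $S$ and $V(G')$ by (b). With one processor per vertex and per edge of $S$, a level of SparsifyEdges takes constant time: each unmarked cluster selects a marked neighbor by a concurrent write. Marks are drawn afresh at each level, and the proof of Lemma~\ref{lem:sparsify} does not depend on which neighbor is selected. Every edge of $S$ generates at most one recorded pair, and we put these pairs in a hash table. Each edge of $G'$ is then tested in constant time, and the edges of $H$ are compacted. So far we have used $\Oh(\log\log n)$ time and $\Oh(m+n)$ work.

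By Lemma~\ref{lem:sparsify}, $H$ has $\Oh((m+n)/\log^8n)$ edges and the same components as $G'$, each of diameter at most $D\polylog n$. Pad $H$ to $N$ vertices, run $\Theta(\log n)$ independent copies of (c), and stop when one finishes. With high probability this takes $\Oh(\log D+\log\log n)=\Oh(\log n)$ time, and hence $\Oh((m+n)/\log^6n)$ work. Finally, each vertex of $G$ reads the label of its node.
\end{proof}

\section{Lower bounds}\label{sec:lb}

We now show that the number of rounds in Theorem~\ref{thm:main} cannot be improved. The idea is to hide a collection of paths as one coordinate of a collection of high-dimensional grids. An algorithm that contracts many edges must create nodes that extend all the way along some coordinate, and it cannot tell which coordinate is ours.

Let $Q_{k,h}$ be the graph on $\{0,\dots,k-1\}^h$ in which distinct points are adjacent if they differ by at most 1 in every coordinate. A vertex set is \emph{full} in a coordinate if it takes all $k$ values there.

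\begin{lemma}\label{lem:grid}
Let $k\ge2$. If no class of a partition of $Q_{k,h}$ is full in any coordinate, then at most an $e^{-h/(3k^2)}$ fraction of the edges lie inside classes.
\end{lemma}
\begin{proof}
Let $A$ be the adjacency matrix of the $k$-vertex path plus the identity. Let $\Delta$ be the diagonal matrix of its row sums, which are at most 3. If a vector $f$ has a zero entry, the Cauchy--Schwarz inequality gives
\[
f^\top(\Delta-A)f=\sum_i(f_i-f_{i+1})^2\ge\frac{\max_if_i^2}{k}\ge\frac{f^\top\Delta f}{3k^2}.
\]
Thus deleting any one row and the corresponding column of $W=\Delta^{-1/2}A\Delta^{-1/2}$ leaves a matrix with largest eigenvalue at most $\theta=1-1/(3k^2)$. That matrix is symmetric and nonnegative, so its norm is also at most $\theta$.

Let $C$ be a class, with $e(C)$ internal edges and degree sum $\vol(C)$. It misses a value in every coordinate. The vector $g=(\Delta^{1/2})^{\otimes h}\mathbf 1_C$ is therefore supported on a product of $h$ sets of size $k-1$, and $g^\top W^{\otimes h}g\le\theta^h\|g\|^2$. The adjacency matrix of $Q_{k,h}$ is $A^{\otimes h}-I$, so this reads
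\[
2e(C)+|C|\le\theta^h\big(\vol(C)+|C|\big).
\]
Hence $2e(C)\le\theta^h\vol(C)$, and we sum over the classes.
\end{proof}

\begin{theorem}\label{thm:lb}
Assume the cycle conjecture. Fix $\delta\in(0,1)$, $t_0>0$, and a function $t=t(n)$ with $t_0\le t\le2\log n$. No MPC algorithm with $\Oh(n^\delta)$ space per machine, $\Oh(m+n)$ total space and $o(t+\log\log n)$ rounds outputs, for every graph, a partition that is a contraction w.h.p.\ and leaves at most $2^{-t}m$ surviving edges in expectation.
\end{theorem}
\begin{proof}
Suppose that $\mathcal A$ is such an algorithm, with $R=R(n)\ge1$ rounds. Set
\[
(k,h)=\begin{cases}\big(2^{\lceil\sqrt{Rt}\,\rceil},\,1\big)&\text{if }t\ge\log\log n,\\[2pt]
\big(\lfloor\log^{1/4}n\rfloor,\,\lfloor\log^{1/4}n\rfloor^3\big)&\text{otherwise.}\end{cases}
\]
In both cases $R=o(\log k)$ and $h\log k=o(\log n)$. In the first case we also have $\log k=o(t)$.

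\emph{Recovering paths.} Let $Y$ be a disjoint union of at most $n/(3k)^h$ paths, each with exactly $k$ vertices. Form a graph $Z$ on $V(Y)\times\{0,\dots,k-1\}^{h-1}$. Two distinct vertices are adjacent if their first coordinates are equal or adjacent in $Y$ and their other coordinates differ by at most 1. Every component of $Z$ is a copy of $Q_{k,h}$, and $Z$ has at most $n$ vertices and $n$ edges. We pad $Z$ with isolated vertices to $n$ vertices, rename the vertices by a uniformly random permutation, sort the edges by their new names, and run $\mathcal A$. We then undo the renaming and project every class to $V(Y)$. If the output is a contraction, each projection of size $k$ is the vertex set of a path of $Y$, and we say that this path is \emph{recovered}. All this takes $\Oh(R)$ rounds and $\Oh(n)$ total space.

We claim that each path is recovered with probability at least $1/\log n$. Call a pair consisting of a copy of $Q_{k,h}$ and a coordinate \emph{good} if some class, restricted to the copy, is full in that coordinate. Let $\phi$ be the expected fraction of copies that have a good coordinate, and put $\eta=1-2^{-t_0}$. If $h=1$, a copy with no good coordinate contains a surviving edge, so $\phi\ge1-k2^{-t}\ge\eta/2$. Otherwise, an expected fraction of at least $\eta$ of the edges lie inside classes, and Lemma~\ref{lem:grid} gives $\phi\ge\eta-e^{-k/3}\ge\eta/2$.

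The input of $\mathcal A$ depends only on the renamed graph. The distribution of the resulting partition is therefore invariant under automorphisms of $Z$. These include all permutations of the copies and all permutations of the coordinates within one copy. So all pairs are good with the same probability, which is at least $\eta/(2h)\ge2/\log n$. A path is recovered if the first coordinate of its copy is good and the output is a contraction. This proves the claim.

\emph{Counting cycles.} Take an instance of the cycle problem with $n_0$ vertices, and use $\mathcal A$ with $n=\lfloor n_0/\log^3n_0\rfloor$. Orient each edge in both ways, and let $\sigma$ send a directed edge to the next one along its cycle. The permutation $\sigma$ has two or four orbits, and it suffices to count them.

We first shrink its domain. Every element tosses a coin, and $x$ is spliced out of its orbit if $x$ has heads and $\sigma(x)$ has tails. No two consecutive elements are removed, and the number of orbits is preserved. There are at most four fixed points, and every other element is removed with probability $1/4$. Each coin affects at most two removals. By McDiarmid's inequality, a step removes at least a fifth of the elements w.h.p., as long as at least $\sqrt n$ remain. After $\Oh(h\log k+\log\log n)=o(\log n)$ rounds, at most $n/(3k)^h=n^{1-o(1)}$ elements are left.

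Now we perform pointer jumping in base $k-1$. We maintain $\psi=\sigma^j$ and $\mu(x)=\min\{x,\sigma(x),\dots,\sigma^{j-1}(x)\}$, starting with $j=1$. Let $Y$ have vertices $(x,i)$ for $0\le i<k$, and edges from $(x,i)$ to $(\psi(x),i+1)$ for $i<k-1$. Its components are the $k$-vertex paths $\{(\psi^i(x),i):0\le i<k\}$. We run $\lceil\log^3n_0\rceil$ independent copies of the recovery procedure in parallel, in total space $\Oh(n_0)$. With high probability every path is recovered and no output is wrong. We then replace $\mu(x)$ by $\min_{0\le i<k-1}\mu(\psi^i(x))$ and $\psi$ by $\psi^{k-1}$, which multiplies $j$ by $k-1$.

After $\Oh(\log n/\log k)$ iterations, $\mu(x)$ is the minimum of the orbit of $x$, and we count its distinct values. The total number of rounds is $\Oh(R\log n/\log k)+o(\log n)=o(\log n_0)$, contradicting the conjecture.
\end{proof}

\end{document}
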